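# Sharp penalty bounds and failure of threshold pruning for smoothing L₁ regularization on the parity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing L₁ regularization is used to train a feedforward network so that its small weights can be deleted afterwards. This paper establishes limits of that procedure for three-layer logistic networks on $K$-bit parity, with all weights penalized and smoothing parameter $0\le\gamma\le1$. A pattern counts as learned when the output is within $0.4$ of its target. Over all widths, the least penalty of a network that learns every pattern is $\Theta\big(K^2/(\ln K\,(1+\gamma\ln K))\big)$. If a fraction $e^{-k}$ may be missed, where $2400\ln K\le k\le K$, the penalty is $\Omega\big(K^{3/2}\sqrt k/(\ln K\,(1+\gamma\ln K))\big)$, and this order is attained when $\gamma^2k\ln^2K\le K$. For fixed $\gamma>0$, every exact solution whose penalty is within a constant factor of the least has $\Theta(K^2)$ input weights of size $\Theta(1/\ln K)$.

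Pruning can fail completely. Fix $\gamma>0$ and $s\ge3/2$, take the regularization coefficient $2^KK^{-s}$, and use at least $12\sqrt{sK\ln K}$ hidden units. Every global minimizer of the error function then learns a fraction $1-o(1)$ of the patterns. After the weights below any fixed positive threshold are deleted, it learns a fraction of at most $1/2+o(1)$. These results are asymptotic in $K$ and do not depend on the training algorithm.

## Keywords

Smoothing L₁ regularization, Feedforward neural network, Parity problem, Pruning, Lower bound.

## 1. Introduction

Feedforward neural networks (FFNN) are often trained by gradient descent on a squared error $\tilde E$. To discourage needless connections, a penalty $P$ on the weights $\mathcal W$ is added, as in Equation 1:

$$E(\mathcal W)=\tilde E(\mathcal W)+\lambda P(\mathcal W).\tag{1}$$

The L₁ norm is the usual penalty when sparsity is the goal. Because it is not differentiable, Mohamed and Albadrani [1] replace $|t|$ by a quartic on $[-\gamma,\gamma]$. They train by the batch gradient method with adaptive momentum and give conditions for convergence to a stationary point. They test the method on the parity problem and propose to remove weights below the fixed threshold $0.00099$.

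A convergence theorem leaves two questions open. How small can the penalty of a successful network be? Does a network with small penalty survive pruning? The answers limit what any change of learning rate or momentum can achieve.

This paper studies both questions for $K$-bit parity as $K$ grows, with logistic units and all weights penalized. For exact solutions, the least L₁ norm has order $K^2/\ln K$. With fixed smoothing $\gamma\in(0,1]$, the least penalty has order $K^2/\ln^2K$. In the smoothed case the saving comes from making weights small, and order $K^2$ of them remain. For a range of $\lambda$ and sufficient width, a fixed pruning threshold reduces every global minimizer from almost perfect accuracy to chance level or worse.

The lower bounds come from the poles of the logistic function. For a unit whose weights have size $\delta$, only about $\delta\ln K$ poles matter. The others can be absorbed into polynomials whose degrees do not add up over the units. In the other direction, units with weights of order $1/\ln K$ can produce a parity signal of amplitude $K^{-1/4}$, which the output layer amplifies cheaply.

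Section 2 reviews earlier work. Section 3 describes the network and states the theorems. Section 4 constructs the extremal networks. Section 5 discusses the scope of the results, and section 6 concludes.

## 2. Literature review

Wu et al. [2] analyzed batch gradient training with a smoothed L₁/₂ penalty, and Fan et al. [3] added adaptive momentum. Mohamed [4] and Mohamed and Albadrani [1] treated the smoothed L₁ penalty. In these works the theorems concern convergence, and sparsity is assessed by simulation.

Paturi and Saks [5] used rational approximation to prove that depth-two threshold circuits with polynomially bounded weights need $\Omega(K^2/\ln^2K)$ wires for parity. Siu et al. [6] developed the method for sigmoidal units. Li et al. [7] recently used it to obtain nearly quadratic wire bounds for depth-two sigmoidal circuits. Kane and Williams [8], following Impagliazzo et al. [9], showed that $\Theta(K^{3/2})$ wires are necessary and sufficient for a depth-two threshold circuit to be correct on 99% of the patterns. Ardeshir et al. [10] showed that the variational norm of parity for rectified linear units is $\Theta(K)$.

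These results count wires or rely on a homogeneous activation. To our knowledge, bounds matching up to a constant factor were not known for the total weight of a sigmoidal parity network, nor for its dependence on the error rate and the smoothing.

Several ideas below are borrowed:

- Clearing denominators and comparing degrees is the method of [5, 6].
- Lemma III extends the vanishing-polynomial argument of Aspnes et al. [11] to several sets of variables.
- Lemma IV adapts the random restrictions of [8, 9].
- Separating the nearest poles of the logistic function is familiar in electronic-structure computation [12].
- Section 4 uses sums of alternating ridge functions, as in [10], and Knuth's balancing vectors [13].

## 3. Methodology

### 3.1 Neural network structure

The network has inputs $x\in\{-1,1\}^K$, a constant input $-1$, $N$ hidden units and one output. The activation is $h(t)=1/(1+e^{-t})$. Unit $n$ has input weights $w_n\in\mathbb R^K$, a bias $b_n$ and an output weight $a_n$. Together these form $\mathcal W$. The output is $h(F(x))$, where

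$$F(x)=\sum_{n=1}^Na_nh(u_n(x)),\qquad u_n(x)=w_n\cdot x-b_n.\tag{2}$$

Put $\chi(x)=x_1\cdots x_K$. The target is $O(x)=(1+\chi(x))/2$. Following Fahlman's criterion [14], a pattern is *learned* if $|h(F(x))-O(x)|\le0.4$. Equivalently, $\chi(x)F(x)\ge\ln(3/2)>0.4$.

Let $\operatorname{err}(\mathcal W)$ be the fraction of patterns that are not learned. Note that $\operatorname{err}(\mathcal W)\le e^{-K}$ means that every pattern is learned.

### 3.2 Error function with smoothing L₁ regularizer

Subtracting the constant $3\gamma/8$ from the smoothing function of [1] gives

$$\varphi(t)=\begin{cases}|t|-\dfrac{3\gamma}{8},&|t|\ge\gamma,\\[2mm]\dfrac{3t^2}{4\gamma}-\dfrac{t^4}{8\gamma^3},&|t|<\gamma.\end{cases}\tag{3}$$

The subtraction changes neither gradients nor minimizers. The value $\gamma=0$ gives the ordinary L₁ penalty. Directly from Equation 3, with the minimum read as $|t|$ when $\gamma=0$,

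$$\tfrac58\min(|t|,t^2/\gamma)\le\varphi(t)\le\min(|t|,t^2/\gamma).\tag{4}$$

As in the gradient formulas of [1], both layers are penalized. Thus $P(\mathcal W)$ is the sum of $\varphi$ over all entries of $\mathcal W$, and

$$E(\mathcal W)=\frac12\sum_x\big[O(x)-h(F(x))\big]^2+\lambda P(\mathcal W).\tag{5}$$

For fixed $N$ and $\lambda>0$, this function is continuous and coercive, so it has a minimizer. The *pruned network* $\mathcal W^\tau$ is obtained by setting every weight of magnitude at most $\tau$ to zero.

### 3.3 Conditions and theorems

Let $\delta_n$ be the median weight of unit $n$, that is, the $\lceil K/2\rceil$-th smallest of $|w_{n1}|,\dots,|w_{nK}|$. Define

$$\Gamma(\mathcal W)=\sum_n(1+|a_n|)\min(1,\|w_n\|_1^2),\qquad\Psi=\frac{K^{3/2}\sqrt k}{\ln K\,(1+\gamma\ln K)}.\tag{6}$$

In particular, $\Gamma(\mathcal W)\le N+\sum_n|a_n|$. The letters $c,C$ denote positive absolute constants. Appendix II contains the proofs. The following conditions are used.

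**Condition 1** $0\le\gamma\le1$, and $K$ exceeds a sufficiently large absolute constant.

**Condition 2** $2400\ln K\le k\le K$.

**Condition 3** Either $k=K$ or $\gamma^2k\ln^2K\le K$.

**Theorem 1** *Let $K\ge2$, $A\ge\max(K,\Gamma(\mathcal W))$ and $600\ln A\le k\le K$. If $\operatorname{err}(\mathcal W)\le e^{-k}$, then*

$$\sum_{n:\ \delta_n\ge1/(384\ln A)}\delta_n\ \ge\ \frac{\sqrt{Kk}}{9216\ln A}.\tag{7}$$

**Theorem 2** *Assume Conditions 1 and 2.*

*(a) Every network with $\operatorname{err}(\mathcal W)\le e^{-k}$, of any width, has $P(\mathcal W)\ge c\Psi$.*

*(b) If Condition 3 also holds, some network with at most $12\sqrt{Kk}$ hidden units has $\operatorname{err}(\mathcal W)\le e^{-k}$ and $P(\mathcal W)\le C\Psi$.*

**Theorem 3** *Assume Condition 1 and write $\lambda=2^Ke^{-k}$.*

*(a) If $4800\ln K\le k\le K$, then $E(\mathcal W)\ge c\lambda\Psi$ for every network.*

*(b) If $1\le k\le\sqrt K$ and $N\ge12\sqrt{Kk}$, then $\min E\le C\lambda\Psi$.*

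**Theorem 4** *Fix $\gamma\in(0,1]$ and $B\ge1$. There is $C'=C'(B,\gamma)$ such that the following holds for all sufficiently large $K$. Assume Condition 2, $\operatorname{err}(\mathcal W)\le e^{-k}$ and $P(\mathcal W)\le B\Psi$.*

*(a) The number of input weights with magnitude in $[1/(1536\ln K),\,C'/\ln K]$ lies between $K^{3/2}\sqrt k/C'$ and $C'K^{3/2}\sqrt k$.*

*(b) If $C'/\ln K\le\tau\le1$, then $\operatorname{err}(\mathcal W^\tau)>e^{-k'}$, where*

$$k'=\max\Big\{2400\ln K,\ k\Big(\frac{C'}{\tau\ln K}\Big)^2\Big\}.$$

**Theorem 5** *Fix $\gamma\in(0,1]$, $\tau>0$, $s\ge3/2$ and $B\ge1$. Let $\lambda=2^KK^{-s}$ and $N\ge12\sqrt{sK\ln K}$. As $K\to\infty$, uniformly over all $\mathcal W$ with $E(\mathcal W)\le B\min E$,*

$$\operatorname{err}(\mathcal W)=O\big(K^{3/2-s}(\ln K)^{-3/2}\big),\qquad\operatorname{err}(\mathcal W^\tau)\ge\tfrac12-o(1).\tag{8}$$

*The second estimate remains true if the biases and output weights of $\mathcal W^\tau$ are refitted, provided $\sum_n|a_n|$ is bounded by a fixed power of $K$.*

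## 4. Results

This section gives the networks that attain the bounds. Assume Condition 1 and write

$$L=\ln K,\qquad D=\sqrt{Kk},\qquad\omega=\frac{K}{L(1+\gamma L)},$$

so that $\Psi=D\omega$. Let $t(x)=(K-\sum_ix_i)/2$ count the negative entries of $x$. Then $\chi(x)=(-1)^{t(x)}$.

### 4.1 A parity signal from small weights

For $0<\delta\le1$ and $\sigma\ge1$, define

$$\beta(t)=h\big(\delta(t+\tfrac12)\big)-h\big(\delta(t-\tfrac12)\big),\qquad\kappa(j)=\max\Big(0,1-\frac{|j-K/2|}{\sigma}\Big),$$

$$G(t)=\sum_{j\in\mathbb Z}(-1)^j\kappa(j)\beta(t-j).\tag{9}$$

The function $G(t(x))$ has the form of Equation 2 with at most $4\sigma+2\le6\sigma$ hidden units. Its input weights have magnitude $\delta/2$, its biases at most $2\delta\sigma$, and its output weights at most $1$.

Choose $\delta=4\pi^2/L$. Lemma I in Appendix II gives, for every integer $t$,

$$(-1)^tG(t)\ge K^{-1/4}\kappa(t)-L/\sigma.\tag{10}$$

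By Equation 4, the input weights of one unit contribute at most $K\min(\delta,\delta^2/\gamma)\le C\omega$ to the penalty.

### 4.2 Parity with a prescribed error rate

Suppose $1\le k\le K$, $\gamma^2kL^2\le K$ and $1\le\mu\le\sqrt K$. Take

$$\sigma=2D,\qquad F(x)=4\mu K^{1/4}G(t(x)).$$

If $|t(x)-K/2|\le D$, then $\kappa(t(x))\ge1/2$. Since $L/\sigma\le K^{-1/4}/4$, Equation 10 gives $\chi(x)F(x)\ge\mu$. By Hoeffding's inequality, the other patterns form a fraction of at most $2e^{-2k}\le e^{-k}$.

There are at most $12D$ units. Each bias is at most $4\delta D\le C\omega$, because $\sqrt k(1+\gamma L)\le2\sqrt K$. Each output weight is at most $4K^{3/4}\le C\omega$. Hence $P\le C\Psi$.

### 4.3 The complete K-dimensional parity problem

To learn every pattern with small biases, several directions are combined. Put $\sigma=\lceil K^{3/4}\rceil$ and $m=\lceil K/\sigma\rceil$. For $p=0,\dots,m$, reverse the first $i_p=\min(p\sigma,K)$ signs of $x$, and let $t_p$ count the negative entries of the result. Then $\chi(x)=(-1)^{i_p+t_p}$.

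We have $t_m=K-t_0$ and $|t_{p+1}-t_p|\le\sigma$. Therefore $|t_p-K/2|\le\sigma/2$ for some $p$. Define

$$F(x)=4K^{1/4}\sum_{p=0}^m(-1)^{i_p}G(t_p).$$

Since $m+1\le3K^{1/4}$, Equation 10 gives, for every $x$,

$$\chi(x)F(x)\ge4K^{1/4}\big(\tfrac12K^{-1/4}-3LK^{-1/2}\big)\ge1.$$

There are at most $6\sigma(m+1)\le12K$ units. Each contributes at most $C\omega+2\delta\sigma+4K^{1/4}$ to the penalty, which is $O(\omega)$. Hence $P\le CK\omega$, which equals $C\Psi$ at $k=K$.

## 5. Discussion

Theorem 3(a) bounds every iterate of the method in [1], whatever the learning rate and momentum. Theorem 5 covers every iterate that comes within a constant factor of the minimum. In its setting, minimizing Equation 5 well is enough to make pruning fail. Its coefficient $\lambda$ corresponds to the coefficient $K^{-s}$ when the squared error is averaged over the patterns.

For exact solutions with penalty within a constant factor of the least, and fixed $\gamma,\tau\in(0,1]$, Theorem 4 has two consequences. Order $K^2$ input weights are present, as in the usual fully connected solution. Pruning leaves at least $2^K\exp(-O(K/\ln^2K))$ patterns unlearned.

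The results have the following limits.

- They are asymptotic and have large constants. They say nothing about the 5-bit experiment in [1].
- It is not claimed that gradient training reaches a global minimizer.
- Error rates above $K^{-2400}$ are outside Theorem 2.
- Condition 3 is needed only to pay for the biases in section 4.2. It can be dropped if biases are not penalized.
- For fixed $\lambda$, a logarithmic gap remains in the value of $\min E$.

Regarding the last point, Theorem 3(a) gives $\min E=\Omega\big(\lambda K^2/(L(1+\gamma L))\big)$. For an upper bound when $N\ge12K$, take $\delta=1$, $\sigma=2K$ and $F=4e^{\pi^2}KG(t(x))$. Lemma I gives $\chi F\ge K$ everywhere for large $K$, so $\min E=O(\lambda K^2)$.

## 6. Conclusion and future work

The least smoothing L₁ penalty of a logistic parity network was determined up to absolute constants, for exact solutions and for the error rates allowed by Conditions 2 and 3. With fixed positive smoothing, the cheapest such networks depend on many weights of size about $1/\ln K$. In the setting of Theorem 5, a fixed pruning threshold destroys every global minimizer.

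Two questions remain: the exact order of $\min E$ for fixed $\lambda$, and whether the same failure of pruning is forced when $\gamma=0$.

## Appendix I

| S.No. | Symbol | Description |
|---|---|---|
| 1 | FFNN | Feedforward neural network |
| 2 | $K$, $N$ | Numbers of input bits and hidden units |
| 3 | $e^{-k}$ | Permitted fraction of unlearned patterns |
| 4 | $\gamma$, $\lambda$, $\tau$ | Smoothing parameter, regularization coefficient, pruning threshold |
| 5 | $\delta_n$ | Median input weight magnitude of unit $n$ |
| 6 | $L$, $D$ | $\ln K$ and $\sqrt{Kk}$ |

## Appendix II

Unless stated otherwise, probabilities refer to a uniform pattern $x$. A function on the cube has *degree at most $g$ in $S$* if it is a polynomial of degree at most $g$ in $(x_i)_{i\in S}$ whenever the other coordinates are fixed. These degree bounds add under multiplication. A function of degree less than $|S|$ in $S$ is orthogonal to $\chi$.

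Three classical results are used.

- **Hoeffding [15].** If independent variables take values in intervals of lengths $l_i$, their sum exceeds its mean by at least $t>0$ with probability at most $\exp(-2t^2/\sum l_i^2)$.
- **Bernstein [16, Theorem 8.2].** Let a function be real on the real axis, and analytic and bounded by $M$ on $|\operatorname{Im}z|\le\theta$. Then a real polynomial of degree at most $d$ approximates it on $[-1,1]$ within $2M\theta^{-1}(1+\theta)^{-d}$. This is the cited theorem for the ellipse of parameter $1+\theta$, which lies in the strip.
- **Erdős [17].** If $|v_1|,\dots,|v_\nu|\ge\tau$, then $\sum v_ix_i$ lies in any given half-open interval of length $2\tau$ with probability at most $2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\le\nu^{-1/2}$.

Four lemmas precede the proofs of the theorems.

**Lemma I.** *For $0<\delta\le1$, $\sigma\ge1$ and integer $t$, the function in Equation 9 satisfies*

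$$(-1)^tG(t)\ge e^{-\pi^2/\delta}\kappa(t)-\frac{2}{\delta\sigma}.$$

**Proof.** The Fourier transform of $h'$ is $\pi\xi/\sinh(\pi\xi)$. The function $\beta$ is the convolution of $\delta h'(\delta t)$ with the indicator of $[-\frac12,\frac12]$. Hence

$$\hat\beta(\xi)=\frac{2\pi}{\delta}\,\frac{\sin(\xi/2)}{\sinh(\pi\xi/\delta)}.$$

Both $\beta$ and $\hat\beta$ decay exponentially, so Poisson summation gives

$$\alpha:=\sum_{j\in\mathbb Z}(-1)^j\beta(j)=\frac{4\pi}{\delta}\sum_{p\ge0}\frac{(-1)^p}{\sinh((2p+1)\pi^2/\delta)}\ge\frac{8\pi}{3\delta\sinh(\pi^2/\delta)}\ge e^{-\pi^2/\delta}.$$

The first inequality keeps two terms of the alternating series and uses $\sinh3y\ge3\sinh y$.

Let $X$ have distribution function $h$, so that $\mathbb E|X|=2\ln2$. Then $\beta(j)$ is the probability that $X/\delta$ rounds to $j$. Therefore $\sum_j|j|\beta(j)\le2\ln2/\delta+1/2\le2/\delta$.

Finally, $(-1)^tG(t)=\sum_j(-1)^j\beta(j)\kappa(t-j)$, and $\kappa$ is $1/\sigma$-Lipschitz. This sum therefore differs from $\alpha\kappa(t)$ by at most $2/(\delta\sigma)$. ∎

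**Lemma II.** *For an integer $J\ge0$, put*

$$r_J(z)=\sum_{j=1}^J\frac{2z}{z^2+\pi^2(2j-1)^2},\qquad h_J=h-r_J.$$

*Then $h_J$ is analytic and $|h_J|\le5$ on $|\operatorname{Im}z|\le J+1$.*

**Proof.** The partial fraction expansion of $\tanh$ gives

$$h_J(z)=\frac12+\sum_{j>J}\frac{2z}{z^2+y_j^2},\qquad y_j=\pi(2j-1).$$

Let $v=\operatorname{Re}z$. For $j>J$ we have $y_j\ge\pi j\ge2|\operatorname{Im}z|$. Hence $|z-iy_j|\,|z+iy_j|\ge v^2+\pi^2j^2/4$. It follows that

$$|h_J(z)|\le\frac12+\sum_{j\ge1}\frac{2|v|}{v^2+\pi^2j^2/4}+\sum_{j>J}\frac{8(J+1)}{\pi^2j^2}\le\frac12+2+\frac{16}{\pi^2}<5,$$

where the first sum is bounded by the corresponding integral over $[0,\infty)$. The series converges locally uniformly away from its poles, which lie outside the strip. ∎

**Lemma III.** *Let $H=H_1+\dots+H_m$ be a real function on $\{-1,1\}^K$, where $H_j$ has degree at most $g$ in $S_j$. Put*

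$$\mathcal T=\{T\subseteq\{1,\dots,K\}:\ 2|T\cap S_j|+g<|S_j|\text{ for all }j\}.$$

*(a) At least $|\mathcal T|$ patterns satisfy $\chi H\le0$.*

*(b) If $|S_j|\ge K/2$ for all $j$, $0<g\le K/4$ and $m\le\frac12e^{g^2/(2K)}$, then $\Pr(\chi H\le0)\ge\frac14e^{-16g^2/K}$.*

**Proof.** (a) The monomials $\prod_{i\in T}x_i$, $T\in\mathcal T$, are linearly independent. If fewer than $|\mathcal T|$ patterns satisfy $\chi H\le0$, some nonzero combination $p$ of these monomials vanishes on all those patterns. Then $\sum_xp^2\chi H>0$. But each $p^2H_j$ has degree less than $|S_j|$ in $S_j$, so this sum is zero, a contradiction.

(b) Put $\varepsilon=2g/K\le1/2$. Choose $T$ by including each index independently with probability $1/2-\varepsilon$. The mean of $|T\cap S_j|$ is at most $|S_j|/2-g$. Violating the $j$-th constraint requires a deviation of at least $g/2$, which has probability at most $e^{-g^2/(2K)}$. Thus $T\in\mathcal T$ with probability at least $1/2$.

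The density of this distribution with respect to the uniform one has second moment $(1+4\varepsilon^2)^K\le e^{16g^2/K}$. The Cauchy–Schwarz inequality gives $1/4\le2^{-K}|\mathcal T|e^{16g^2/K}$. Now apply (a). ∎

**Lemma IV.** *Suppose a network has $Z$ nonzero input weights, all of magnitude at least $\tau>0$, and $\sum_n|a_n|\le A$ with $A\ge1$. Put $U=\ln(10A)$. For every even $q$ with $2\le q\le K$,*

$$\operatorname{err}(\mathcal W)\ge\frac12-\frac1{\sqrt q}-q^22^q\Big(q+1+\frac U\tau\Big)\frac{Z}{K^{3/2}}.\tag{11}$$

**Proof.** Choose a uniformly random $q$-dimensional face of the cube. Call unit $n$ *bad* if it has nonzero weights on at least two free coordinates, and neither $u_n>U$ nor $u_n<-U$ holds throughout the face.

Let the unit have $\nu\ge2$ nonzero input weights. At least two of the corresponding coordinates are free with probability at most $q^2\nu^2/K^2$. Given that exactly $j$ of them are free, the face projects to a uniformly random $j$-dimensional face of $\{-1,1\}^\nu$. If the unit is bad, this projected face contains a vertex with $|u_n|\le U$ or an edge on which $\operatorname{sgn}u_n$ changes. Here $\operatorname{sgn}0=1$.

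By Erdős's theorem, such vertices form a fraction of at most $(1+U/\tau)/\sqrt\nu$ of all vertices. Since $\operatorname{sgn}u_n$ is monotone in each coordinate, the fraction of such edges is

$$\frac1\nu\sum_i\big|\mathbb E[x_i\operatorname{sgn}u_n]\big|\le\frac1{\sqrt\nu},$$

by the Cauchy–Schwarz and Bessel inequalities. The projected face has at most $2^q$ vertices and $q2^q$ edges. The unit is therefore bad with probability at most

$$\frac{q^2\nu^2}{K^2}\cdot\frac{2^q(q+1+U/\tau)}{\sqrt\nu}\le q^22^q\Big(q+1+\frac U\tau\Big)\frac{\nu}{K^{3/2}}.$$

Summing over the units gives the last term of Equation 11.

On a face without bad units, every unit is either affine or within $e^{-U}$ of a constant. So $F$ is within $0.1$ of an affine function $H$, and every learned vertex satisfies $\chi H>0$. Apply Lemma III(a) on the face, with $m=g=1$. The fraction of unlearned vertices is at least

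$$2^{-q}\sum_{j<q/2}\binom qj\ge\frac12-\frac1{\sqrt q}.$$

Averaging over the faces proves Equation 11. ∎

**Proof of Theorem 1.** Put

$$\ell=\ln A,\qquad d=\lfloor D/12\rfloor,\qquad\theta=192\ell/D.$$

Since $600\ell\le k\le D\le K\le A$, we have $A>400$, $d\ge D/24\ge25\ell$ and $1/A\le\theta<1$. Call a unit *light* if $\|w_n\|_1\le1/2$, and *heavy* otherwise. By the definition of $\Gamma$,

$$\sum_{\text{light}}|a_n|\,\|w_n\|_1^2\le A,\qquad\sum_{\text{heavy}}(1+|a_n|)\le4A.\tag{12}$$

*Step 1: light units.* By Lemma II with $J=0$ and Cauchy's estimate, all Taylor coefficients of $h$ at a real point have modulus at most $5$. Replace $h(u_n)$ by its Taylor polynomial of degree $d$ at $-b_n$. The error on the cube is at most

$$10\|w_n\|_1^{d+1}\le20\cdot2^{-d}\|w_n\|_1^2.$$

By Equation 12, these replacements change $F$ by at most $20A2^{-d}<0.1$.

*Step 2: heavy units.* Let $S_n$ index the $\lceil K/2\rceil$ input weights of smallest magnitude, and put

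$$v_n(x)=\sum_{i\in S_n}w_{ni}x_i,\qquad R_n=2\delta_nD,\qquad J_n=\lfloor384\ell\delta_n\rfloor.$$

Call $x$ *typical* if $|v_n(x)|\le R_n$ for every heavy unit. By Hoeffding's inequality and Equation 12, the atypical patterns form a fraction of at most $8Ae^{-2k}\le e^{-k}$.

Fix the coordinates outside $S_n$, so that $u_n=u'+v_n$ with $u'$ a real constant. We have $\theta R_n=384\ell\delta_n<J_n+1$. By Lemma II, the function $z\mapsto h_{J_n}(u'+R_nz)$ is analytic and bounded by $5$ on $|\operatorname{Im}z|\le\theta$. Bernstein's theorem gives a polynomial in $v_n$ of degree at most $d$ that approximates $h_{J_n}(u_n)$, for $|v_n|\le R_n$, within

$$10\theta^{-1}(1+\theta)^{-d}\le10Ae^{-\theta d/2}\le10A^{-3}.$$

If $R_n=0$, a constant is exact. Making this choice for every value of the outside coordinates defines a function $p_n$ of degree at most $d$ in $S_n$.

Replace $h(u_n)$ by $r_{J_n}(u_n)+p_n$. On typical patterns these replacements change $F$ by at most $40A^{-2}<0.1$.

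*Step 3: clearing denominators.* Let $\tilde F$ be the result of Steps 1 and 2. Then $\chi\tilde F>0$ on every pattern that is both learned and typical. Hence

$$\Pr(\chi\tilde F\le0)\le2e^{-k}.\tag{13}$$

The polynomial

$$Q(x)=\prod_{n\text{ heavy}}\ \prod_{j=1}^{J_n}\big(u_n(x)^2+\pi^2(2j-1)^2\big)$$

is positive and has degree at most $2\sum_{\text{heavy}}J_n$.

Suppose that $2\sum_{\text{heavy}}J_n\le d$. Then $Q\tilde F$ is the sum of a polynomial of total degree at most $2d$ and the terms $a_nQp_n$. Each of the latter has degree at most $2d$ in $S_n$.

Apply Lemma III(b) with $g=2d\in[D/12,D/6]$ and $m\le4A+1$, using the full index set for the polynomial term. Its hypotheses hold because $g\le K/6$, $g^2/(2K)\ge k/288\ge2\ell$ and $4A+1\le A^2/2$. We obtain

$$\Pr(\chi\tilde F\le0)\ge\tfrac14e^{-4k/9}>2e^{-k},$$

which contradicts Equation 13.

Thus $2\sum_nJ_n\ge d+1>D/12$. Finally, $J_n\le384\ell\delta_n$, and $J_n=0$ unless $\delta_n\ge1/(384\ell)$. Equation 7 follows. ∎

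**Proof of Theorem 2.** Since $\gamma\le1$, Equations 3 and 4 give

$$\min(1,\|w_n\|_1^2)\le K\sum_i\min(1,w_{ni}^2)\le\tfrac85K\sum_i\varphi(w_{ni}),\qquad|a_n|\le1+\varphi(a_n).$$

Consequently $\Gamma(\mathcal W)\le5KP(\mathcal W)$. Put $c_1=1/1536$ and $c_2=1/36864$. Theorem 1 with $A=K^4$ shows that, under Condition 2,

$$P(\mathcal W)\le K^2\ \text{ and }\ \operatorname{err}(\mathcal W)\le e^{-k}\quad\Longrightarrow\quad\sum_{\delta_n\ge c_1/L}\delta_n\ge\frac{c_2D}{L}.\tag{14}$$

If $P(\mathcal W)>K^2$, part (a) is immediate because $\Psi\le K^2$. Otherwise Equation 14 applies. Each unit has at least $K/2$ input weights of magnitude at least $\delta_n$. By Equation 4,

$$P(\mathcal W)\ge\frac{5K}{16}\sum_{\delta_n\ge c_1/L}\min(\delta_n,\delta_n^2/\gamma)\ge\frac{5K}{16}\cdot\frac{c_1}{1+\gamma L}\cdot\frac{c_2D}{L}.$$

This proves (a). Part (b) follows from section 4.2 with $\mu=1$, or from section 4.3 when $k=K$. ∎

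**Proof of Theorem 3.** Each unlearned pattern contributes more than $0.08$ to Equation 5. Therefore

$$\operatorname{err}(\mathcal W)\le12.5\cdot2^{-K}E(\mathcal W),\qquad P(\mathcal W)\le E(\mathcal W)/\lambda.\tag{15}$$

For (a), we may assume $E(\mathcal W)\le\lambda K^2$. Then $\operatorname{err}(\mathcal W)\le12.5K^2e^{-k}\le e^{-k/2}$. Theorem 2(a), applied with $k/2$, gives the claim.

For (b), note that $\gamma^2kL^2\le K$. Use section 4.2 with $\mu=k$, and set the weights of unused units to zero. Outside a fraction $e^{-k}$ of the patterns, $|h(F)-O|\le e^{-k}$. The first term of Equation 5 is thus at most $2^{K-1}(e^{-2k}+e^{-k})\le\lambda$. Hence $E\le\lambda(1+C\Psi)$, and $\Psi\ge1$. ∎

**Proof of Theorem 4.** Put $B'=B/\gamma$. For large $K$ we have $P(\mathcal W)\le B'KD/L^2\le K^2$. If $0<\tau\le1$ and $|w|\ge\tau$, Equation 4 gives $\varphi(w)\ge\frac58\tau|w|$. Hence

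$$\#\{(n,i):|w_{ni}|\ge\tau\}\le\frac{2B'KD}{(\tau L)^2},\qquad\sum_{\delta_n\ge\tau}\delta_n\le\frac{4B'D}{\tau L^2}.\tag{16}$$

(a) Let $C_1=8B'/c_2$. By Equations 14 and 16, the medians in $[c_1/L,C_1/L)$ sum to at least $c_2D/(2L)$. There are therefore at least $c_2D/(2C_1)$ such units. They supply at least $c_2KD/(4C_1)$ input weights of magnitude at least $c_1/L$.

By Equation 16, at most $2B'KD/c_1^2$ input weights have magnitude at least $c_1/L$, and at most $2B'KD/C'^2$ have magnitude at least $C'/L$. Part (a) follows for any sufficiently large $C'\ge C_1$.

(b) Pruning does not increase $P$. It replaces $\delta_n$ by zero if $\delta_n\le\tau$, and leaves it unchanged otherwise. By Equation 16, the medians of $\mathcal W^\tau$ sum to at most

$$\frac{4B'D}{\tau L^2}<\frac{c_2C'D}{\tau L^2}\le\frac{c_2\sqrt{Kk'}}{L}.$$

Also $2400L\le k'\le k$. Equation 14, applied to $\mathcal W^\tau$ with $k'$ in place of $k$, therefore rules out $\operatorname{err}(\mathcal W^\tau)\le e^{-k'}$. ∎

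**Proof of Theorem 5.** Here $k=sL$, which lies in $[1,\sqrt K]$ for large $K$. Theorem 3(b) gives $E(\mathcal W)=O(\lambda K^{3/2}L^{-3/2})$. Equation 15 then gives the first estimate in Equation 8, together with

$$P(\mathcal W)=O(K^{3/2}L^{-3/2}).$$

Put $\tau_1=\min(\tau,1)$. Every nonzero weight $w$ of $\mathcal W^\tau$ satisfies $\varphi(w)\ge\frac58\tau_1|w|\ge\frac58\tau_1^2$. The pruned network therefore has $Z=O(K^{3/2}L^{-3/2})$ nonzero input weights. Its output weights satisfy $\sum_n|a_n|\le K^2$ for large $K$.

Apply Lemma IV with $A$ a fixed power of $K$. This also covers refitted biases and output weights. Then $U=O(L)$, so for each fixed even $q$,

$$\operatorname{err}(\mathcal W^\tau)\ge\frac12-\frac1{\sqrt q}-O_q(L^{-1/2}),$$

uniformly in $\mathcal W$. Letting first $K\to\infty$ and then $q\to\infty$ proves the second estimate in Equation 8. ∎
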